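# A Global H∞ Attitude Observer on SO(3) within a Sharp Factor of Two of the Linearized Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well the drift of visual odometry can be rejected using one time-varying direction measurement, such as GPS velocity. The drift, the measurement error and the initial error may be of any size. They are measured by chordal distances with scalar, time-varying weights. We construct a discrete-time observer, whose state is a symmetric $4\times4$ matrix, with an energy gain from these disturbances to the attitude error of at most twice the optimal $H_\infty$ level of the linearized problem. No causal observer beats the linearized level, and no factor below two is valid for all trajectories and weights. For constant positive weights and an infinite horizon, a finite gain is possible exactly when the direction is persistently exciting. A second observer allows matrix weights on the error, with factor $2\sqrt3$. When the directions are exact and an error angle $\theta$ is measured by $\sin(\min\{\theta,\pi/2\})$, we solve the nonlinear $H_\infty$ problem exactly: its optimal gain equals the linearized one and is attained by a $2\times2$ recursion. This equality can fail for noisy directions.

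## I. Introduction

Visual odometry measures the rotation between successive camera frames, and the product of these rotations drifts. Khosravian, Chin, Reid and Mahony [1] showed that GPS velocity supplies one time-varying vector measurement with which to correct it. They designed a discrete-time observer on SO(3), proved local exponential stability under persistency of excitation, and demonstrated drift compensation experimentally. One of their aims was to understand the fundamental performance limits of this sensor pair.

Their theorem concerns a model without drift. Almost global or global convergence of single-vector observers is also known for undisturbed models [2], [3]. Such results leave open how much attitude error a given amount of drift must cause on a given route, and which observer causes the least. In the deterministic setting of [1], this is an $H_\infty$ filtering problem.

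The linear $H_\infty$ filtering problem is solved by a Riccati recursion [4]. The nonlinear problem requires an information state that is in general infinite-dimensional [5]. Attitude filters of $H_\infty$ type have been derived by local approximation [6], [7], and a stochastic variant has been treated by linear matrix inequalities [8]. Berkane and Tayebi [9] prove attenuation of gyro disturbances when the attitude is fully measured and the initial error is not a half turn. Closest to our problem is the work of Aslam and Haydar [10]. Their analysis covers errors below $\pi/2$, their gain uses a small-error approximation, and they propose a chordal treatment as future work. We know of no earlier attitude observer whose global energy gain is proved to be within a universal factor of the optimum.

Our construction uses two established ideas. A vector measurement is a linear constraint on the attitude quaternion [11], and the attitude can be read from an eigenvector of a $4\times4$ matrix, as in Davenport's method and its recursive versions [12], [13]. Van Goor and Mahony [14] propagate a $4\times4$ Riccati equation to minimize a disturbance energy in quaternion space, without bounding the gain to the attitude error.

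In this paper, we prove that the linearized problem determines the global limit up to a factor of two, and that this factor is sharp (Theorem 1). The main step compares a $4\times4$ recursion, driven by arbitrarily corrupted data, with the $3\times3$ linear Riccati recursion, which depends only on the route and the weights. The comparison is made on two-dimensional planes of quaternions. A different construction handles matrix weights on the error, with factor $2\sqrt3$ (Theorem 2). For exact directions and a saturated error metric, we obtain an exactly optimal observer (Theorem 3). The disturbance weights are scalar throughout.

Sections II and III formulate the problem and its linearization. Section IV presents the observer, and Section V analyses it. Section VI treats exact directions, Section VII works out examples, and Section VIII concludes.

## II. Problem formulation

Let $R_k\in\mathrm{SO}(3)$ be the attitude of the $k$-th camera frame, and let $U_k\in\mathrm{SO}(3)$ be the relative rotation reported by odometry. Let $p_k$ and $y_k$ be the unit directions of travel reported by GPS and by odometry, respectively. The model of [1] is $R_{k+1}=R_kU_k$, $y_k=R_k^\top p_k$.

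We allow $R_k$, $U_k$ and $y_k$ to be arbitrary, and measure how far they violate this model. The chordal distance is
$$d(R,R')=\|R-R'\|_F/\sqrt2=2\sin(\theta/2),$$
where $\theta\in[0,\pi]$ is the angle of $R'R^\top$. Given an initial guess $\check R$, the disturbance energy is
$$J_N=s\,d(R_0,\check R)^2+\sum_{k<N}\frac{d(R_{k+1},R_kU_k)^2}{\sigma_k}+\sum_{k\le N}r_k|y_k-R_k^\top p_k|^2. \tag{1}$$
The last sum accounts for errors in both reported directions.

An *instance* consists of a finite or infinite horizon, the guess $\check R$, the directions $p_k$, and weights $s,\sigma_k,r_k,w_k\in[0,\infty)$. A term with $\sigma_k=0$ is a constraint: it is zero if its numerator vanishes and infinite otherwise. Only sequences of finite energy are considered.

An *observer* is any sequence of maps $(U_0,\dots,U_{k-1},y_0,\dots,y_k)\mapsto\hat R_k$. It may have unlimited memory and may know the whole instance in advance. It has *level* $\gamma$ if
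$$\sum_{k\le N}w_k\,d(\hat R_k,R_k)^2\le\gamma^2J_N \tag{2}$$
for every $N$ and all sequences $R,U,y$. Let $\gamma^\star\in[0,\infty]$ be the infimum of the levels of all observers.

**Remark 1.** An image without a GPS sample corresponds to $r_k=0$. Simultaneous measurements of several directions are covered by inserting steps with $\sigma_k=w_k=0$ and $U_k=I$.

## III. The linearized problem and the quaternion model

For $v_k\in\mathbb R^3$, define
$$Q_N(v)=s|v_0|^2+\sum_{k<N}\frac{|v_{k+1}-v_k|^2}{\sigma_k}+\sum_{k\le N}r_k|p_k\times v_k|^2. \tag{3}$$
This is the second-order part of (1) about an undisturbed motion. Let $\gamma_{\rm lin}$ be the least $\gamma\ge0$ such that
$$\sum_{k\le N}w_k|v_k|^2\le\gamma^2Q_N(v)\quad\text{for all }N\text{ and }v, \tag{4}$$
with $\gamma_{\rm lin}=\infty$ if there is none. This is the classical optimal $H_\infty$ filtering level of the linearized system [4]. We use only the definition (4).

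For $X\succeq0$, write $|x|_X^2=x^\top Xx$ and $F_\sigma(X)=X(I+\sigma X)^{-1}$. Completing the square gives
$$|x|^2_{F_\sigma(X)}=\min_z\Big(|z|_X^2+\frac{|x-z|^2}{\sigma}\Big), \tag{5}$$
with minimizer $z=(I+\sigma X)^{-1}x$.

Fix $\gamma\in(0,\infty)$, and put $g_k=w_k/\gamma^2$ and $P_k=I-p_kp_k^\top$. Starting from $S_0^-=sI_3$, define
$$S_k=S_k^-+r_kP_k,\qquad S_k^+=S_k-g_kI,\qquad S_{k+1}^-=F_{\sigma_k}(S_k^+). \tag{6}$$
If $S_j^+\succeq0$ for $j<k$, then (5) shows that $a^\top S_k^+a$ is the minimum of $Q_k(v)-\sum_{j\le k}g_j|v_j|^2$ subject to $v_k=a$. Therefore $\gamma\ge\gamma_{\rm lin}$ if and only if $S_k^+\succeq0$ for every $k$.

Identify $\mathbb R^4$ with the quaternions and $\mathbb R^3$ with the pure quaternions. A unit quaternion $q$ represents the rotation $R(q)a=qaq^*$. Let $q_k,u_k,\check q$ represent $R_k,U_k,\check R$, with any signs. Define the antisymmetric bilinear map $[x,x']=\operatorname{Im}(xx'^*)\in\mathbb R^3$. For unit $u,q,q'$,
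$$|[x,x']|^2=|x|^2|x'|^2-(x^\top x')^2,\quad [xu,x'u]=[x,x'],\quad d(R(q),R(q'))=2|[q,q']|. \tag{7}$$

Define $4\times4$ matrices by
$$\Phi_kx=xu_k,\qquad \Pi_kx=\tfrac12(x+p_kxy_k).$$
The matrix $\Phi_k$ is orthogonal. The map $x\mapsto p_kxy_k$ is an orthogonal involution, so $\Pi_k$ is an orthogonal projector. Since $2p_k\Pi_kx=p_kx-xy_k$,
$$2|\Pi_kq_k|=|y_k-R_k^\top p_k|. \tag{8}$$

Pure quaternions change sign under conjugation. Hence
$$(p_kx-xy_k)x'^*+x(p_kx'-x'y_k)^*=p_kxx'^*-xx'^*p_k=2\,p_k\times[x,x'].$$
The measurement $y_k$ cancels from the right side. For unit $x,x'$ we therefore have, whatever the noise,
$$|p_k\times[x,x']|\le|\Pi_kx|+|\Pi_kx'|. \tag{9}$$

## IV. Observer design on SO(3)

Initialize $M_0^-=s(I_4-\check q\check q^\top)$. At time $k$, compute
$$\begin{aligned}
M_k&=M_k^-+r_k\Pi_k,\\
\hat q_k&\in\arg\min_{|x|=1}x^\top M_kx,\qquad \hat R_k=R(\hat q_k),\\
M_k^+&=M_k-\tfrac14g_k\,(I-\hat q_k\hat q_k^\top),\\
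M_{k+1}^-&=\Phi_kF_{\sigma_k}(M_k^+)\Phi_k^\top.
\end{aligned} \tag{10}$$
Each step needs one eigenvector and one inverse of a $4\times4$ matrix. Ties between eigenvectors are broken arbitrarily, and the estimate need not depend continuously on the data.

As in the information-state approach [5], the third line subtracts the loss that the estimate would incur against each possible true attitude. The difficulty is to show that this subtraction leaves a positive semidefinite matrix for all data.

**Remark 2.** The future route enters (10) only through the choice of $\gamma$. The bound below holds up to any time until which (6) has stayed positive semidefinite. One can also fix $\gamma$ and choose $w_k\le\gamma^2\lambda_{\min}(S_k)$ online.

## V. Performance and stability analysis

**Theorem 1.**

(i) For any instance and any $\gamma\in(0,\infty)$ with $\gamma\ge\gamma_{\rm lin}$, the observer (10) is well defined for all data and has level $2\gamma$.

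(ii) No observer has a level below $\gamma_{\rm lin}$. Consequently,
$$\gamma_{\rm lin}\le\gamma^\star\le2\gamma_{\rm lin}.$$

(iii) For every $c<2$, there is an instance with $0<\gamma_{\rm lin}<\infty$ and $\gamma^\star>c\,\gamma_{\rm lin}$.

*Proof of Theorem 1:* Parts (ii) and (iii) are proved in Appendix A. For (i), say that a $4\times4$ matrix $M\succeq0$ *dominates* a $3\times3$ matrix $S\succeq0$ if
$$|[x,x']|_S^2\le2\big(|x|_M^2+|x'|_M^2\big)\quad\text{for all orthonormal }x,x'. \tag{11}$$
For such a pair, $[x,x']$ is a unit vector. We show by induction that $M_k^-,M_k,M_k^+$ dominate $S_k^-,S_k,S_k^+$, respectively.

*Initialization.* For $(M_0^-,S_0^-)$, the left side of (11) is $s$ and the right side is at least $2s$.

*Measurement.* By (9), $\Pi_k$ dominates $P_k$. Domination is preserved by nonnegative linear combinations, so $M_k$ dominates $S_k$.

*Subtraction.* Let $0\le\lambda_1\le\lambda_2$ be the two smallest eigenvalues of $M_k$. Apply (11) to the corresponding eigenvectors. Since $S_k\succeq g_kI$, we obtain $2(\lambda_1+\lambda_2)\ge g_k$, and hence $\lambda_2\ge g_k/4$.

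The subtraction in (10) keeps $\lambda_1$ and lowers the other three eigenvalues by $g_k/4$. Thus $M_k^+\succeq0$. In passing to $(M_k^+,S_k^+)$, the left side of (11) falls by exactly $g_k$ and the right side by at most $g_k$. So $M_k^+$ dominates $S_k^+$.

*Prediction.* By (7), conjugation of $M$ by $\Phi_k$ preserves domination. It remains to show that $F_\sigma(M)$ dominates $F_\sigma(S)$ whenever $M$ dominates $S$ and $\sigma>0$.

Let $K=(I+\sigma M)^{-1}$, an invertible contraction, and let $x,x'$ be orthonormal. Rotating this pair within its plane changes neither side of (11). By diagonalizing the form $|Kx|^2$ on that plane, we may assume that $z=Kx$ and $z'=Kx'$ are orthogonal. Apply (11) to $z/|z|$ and $z'/|z'|$. Since $|z|,|z'|\le1$,
$$|[z,z']|_S^2\le2\big(|z'|^2|z|_M^2+|z|^2|z'|_M^2\big)\le2\big(|z|_M^2+|z'|_M^2\big).$$
Also $[x,x']-[z,z']=[x-z,x']+[z,x'-z']$, so
$$|[x,x']-[z,z']|\le|x-z|+|x'-z'|. \tag{12}$$
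Using $[z,z']$ as a competitor in (5) yields
$$\begin{aligned}
|[x,x']|^2_{F_\sigma(S)}&\le2\Big(|z|_M^2+\frac{|x-z|^2}\sigma+|z'|_M^2+\frac{|x'-z'|^2}\sigma\Big)\\
&=2\big(|x|^2_{F_\sigma(M)}+|x'|^2_{F_\sigma(M)}\big).
\end{aligned}$$
This completes the induction. In particular, every inverse in (10) exists.

*Dissipation.* Put $V_k^\pm=4|q_k|^2_{M_k^\pm}$. By (7) and (8), $V_0^-=s\,d(R_0,\check R)^2$ and
$$V_k^+=V_k^-+r_k|y_k-R_k^\top p_k|^2-\tfrac14g_k\,d(\hat R_k,R_k)^2.$$
In (5), take $x=q_{k+1}u_k^*$ and the competitor $z=(x^\top q_k)q_k$. Then $|x^\top q_k|\le1$ and $2|x-z|=d(R_{k+1},R_kU_k)$. Since $M_k^+\succeq0$,
$$V_{k+1}^-\le V_k^++d(R_{k+1},R_kU_k)^2/\sigma_k. \tag{13}$$
Summing gives
$$0\le V_N^+\le J_N-\frac1{4\gamma^2}\sum_{k\le N}w_k\,d(\hat R_k,R_k)^2.\qquad\blacksquare$$

Theorem 1 makes no excitation assumption. We now relate it to the one used in [1].

**Assumption 1 (Persistency of excitation).** There are an integer $T\ge1$ and $\beta>0$ such that $\sum_{i=k}^{k+T}P_i\succeq\beta(T+1)I$ for all $k\ge0$.

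**Corollary 1.** Consider an infinite horizon with $s>0$, $\sigma_k=\sigma>0$, $r_k=r>0$ and $w_k=1$. An observer of finite level exists if and only if Assumption 1 holds. In that case,
$$\gamma_{\rm lin}^2\le\Gamma^2:=\max\Big\{\frac2{\beta r},\ \frac{\sigma(T+1)^2}\beta,\ \frac Ts+\sigma T^2\Big\}. \tag{14}$$
Moreover, for any $\rho\in(0,1)$, run (10) with $r_k=r\rho^{-k}$, $\sigma_k=\sigma\rho^k$, $w_k=\rho^{-k}$ and $\gamma^2=\rho^{-T}\Gamma^2$. Then, for all data,
$$d(\hat R_N,R_N)^2\le\frac{4\Gamma^2}{\rho^T}\Big(\rho^Ns\,d(R_0,\check R)^2+\sum_{k<N}\rho^{N-k}\frac{\delta_k^2}\sigma+\sum_{k\le N}\rho^{N-k}rn_k^2\Big), \tag{15}$$
where $\delta_k=d(R_{k+1},R_kU_k)$ and $n_k=|y_k-R_k^\top p_k|$.

The proof is in Appendix B. Inequality (15) gives input-to-state stability from every initial attitude, at any prescribed exponential rate. By contrast, the scalar-gain observer of [1] has no finite level on an infinite horizontal route with $w_k=1$. If its error is a half turn about the vertical, its innovation vanishes forever.

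On a straight road the rotation about the direction of travel is unobservable, and one may wish to weight only the other components of the error. Let $\epsilon_k=2[\hat q_k,q_k]$. Up to sign, this is the vector of length $d(\hat R_k,R_k)$ along the axis of $\hat R_kR_k^\top$. For a unit vector $b$, the *pointing weight* $W=w(I-bb^\top)$, $w\ge0$, gives $|\epsilon_k|_W^2=w|\hat R_k^\top b-R_k^\top b|^2$.

**Theorem 2.** Let $W_k\succeq0$ be $3\times3$ matrices, and define $\gamma_{\rm lin}$ by (4) with $|v_k|_{W_k}^2$ in place of $w_k|v_k|^2$. For every $\gamma\in(0,\infty)$ with $\gamma\ge\gamma_{\rm lin}$, the finite-dimensional observer of Appendix C satisfies
$$\sum_{k\le N}|\epsilon_k|_{W_k}^2\le12\gamma^2J_N$$
for all $N$ and all data. If each $W_k$ is positive definite or a pointing weight, no observer satisfies such a bound with a constant below $\gamma_{\rm lin}^2$.

The upper bound is proved in Appendix C and the lower bound in Appendix A.

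## VI. The optimal observer for exact directions

We now retain the measurement model $y_k=R_k^\top p_k$ of [1], so that drift and initial error are the only disturbances. Assume $\sigma_k>0$. The last sums in (1) and (3) are replaced by the constraints $y_k=R_k^\top p_k$ and $v_k=\mu_kp_k$, with $\mu_k\in\mathbb R$.

Let $\alpha_k$ be the angle between $p_k$ and $p_{k+1}$. Then
$$Q_N=s\mu_0^2+\sum_{k<N}\frac{\cos\alpha_k\,(\mu_{k+1}-\mu_k)^2+(1-\cos\alpha_k)(\mu_k^2+\mu_{k+1}^2)}{\sigma_k}. \tag{16}$$
This is a discrete form of $\int(\mu'^2+\kappa^2\mu^2)$, where $\kappa$ is the curvature of the route. Recursion (6) is replaced by $f_0=s$, $f_k^+=f_k-g_k$ and
$$f_{k+1}=\min_\mu\Big(f_k^+\mu^2+\frac{|p_{k+1}-\mu p_k|^2}{\sigma_k}\Big)=\frac{\sin^2\alpha_k+\sigma_kf_k^+}{\sigma_k(1+\sigma_kf_k^+)}. \tag{17}$$
As before, $\gamma\ge\gamma_{\rm lin}$ if and only if all $f_k^+\ge0$.

The true quaternion lies in the known plane $\ker\Pi_k$, which is spanned by $q_k$ and $p_kq_k$. Let the $4\times2$ matrix $Z_k$ be any orthonormal basis of $\ker\Pi_k$, and put $C_k=Z_{k+1}^\top\Phi_kZ_k$. Starting from $G_0=sZ_0^\top(I-\check q\check q^\top)Z_0$, compute
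$$\begin{aligned}
\hat\xi_k&\in\arg\min_{|\xi|=1}\xi^\top G_k\xi,\qquad \hat R_k=R(Z_k\hat\xi_k),\\
\tau_k&=(\operatorname{tr}G_k^{1/2})^2,\qquad G_k^+=(1-g_k/\tau_k)\,G_k,\\
G_{k+1}&=\sigma_k^{-1}\big(I-C_k(I+\sigma_kG_k^+)^{-1}C_k^\top\big).
\end{aligned} \tag{18}$$
We set $G_k^+=G_k$ if $g_k=0$. The last line is evaluated when $y_{k+1}$ arrives.

Let $\theta_k$ be the angle of $\hat R_kR_k^\top$, and define
$$\varphi(\theta)=\sin(\min\{\theta,\pi/2\}).$$
This function is concave, nondecreasing and zero only at $0$, so it defines a metric on SO(3). The metric lies between $d/2$ and $d$.

**Theorem 3.** Suppose that the directions are exact and all $\sigma_k>0$. For $\gamma\in(0,\infty)$, there is an observer satisfying
$$\sum_{k\le N}w_k\,\varphi(\theta_k)^2\le\gamma^2J_N \tag{19}$$
for all $N$, all initial attitudes and all drifts if and only if $\gamma\ge\gamma_{\rm lin}$. In that case, (18) is such an observer.

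*Proof of Theorem 3:* Necessity is proved in Appendix A. Let $\gamma\ge\gamma_{\rm lin}$. We first show by induction that $G_k\succeq0$ and $\tau_k\ge f_k$. This holds at $k=0$, because $G_0\succeq0$ has the eigenvalue $s$.

Suppose it holds at $k$. Since $f_k\ge g_k$, we have $G_k^+\succeq0$, and $H=(G_k^+)^{1/2}$ satisfies $(\operatorname{tr}H)^2=\tau_k-g_k\ge f_k^+$. Completing the square gives
$$\xi^\top G_{k+1}\xi=\min_\zeta\Big(|H\zeta|^2+\frac{|Z_{k+1}\xi-\Phi_kZ_k\zeta|^2}{\sigma_k}\Big). \tag{20}$$
Thus $G_{k+1}\succeq0$. The minimizer $\zeta=(I+\sigma_kG_k^+)^{-1}C_k^\top\xi$ has norm at most $|\xi|$.

Take orthonormal eigenvectors $\xi,\xi'$ of $G_{k+1}$, with minimizers $\zeta,\zeta'$. Put $x=Z_{k+1}\xi$ and $z=\Phi_kZ_k\zeta$, and define $x',z'$ likewise. Since $[p_jq_j,q_j]=p_j$, we may choose the sign of $\xi'$ so that
$$[x,x']=p_{k+1},\qquad [z,z']=\mu p_k,\qquad |\mu|=|\det(\zeta,\zeta')|.$$
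The identity $\operatorname{tr}H\,\det(\zeta,\zeta')=\det(H\zeta,\zeta')+\det(\zeta,H\zeta')$ and inequality (12) give
$$\sqrt{f_k^+}\,|\mu|\le|H\zeta|+|H\zeta'|,\qquad |p_{k+1}-\mu p_k|\le|x-z|+|x'-z'|.$$
Insert these into (17), and use the triangle inequality in $\mathbb R^2$ together with (20). The result is
$$\sqrt{f_{k+1}}\le|\xi|_{G_{k+1}}+|\xi'|_{G_{k+1}}=\sqrt{\tau_{k+1}},$$
which completes the induction.

Now put $V_k=4|Z_k^\top q_k|^2_{G_k}$ and $V_k^+=4|Z_k^\top q_k|^2_{G_k^+}$. The eigenvalues of $G_k$ are $\tau_kt^2$ and $\tau_k(1-t)^2$ for some $t\in[0,\frac12]$. With $\nu=\sin^2(\theta_k/2)$,
$$V_k=4\tau_k\big(t^2(1-\nu)+(1-t)^2\nu\big)=4\tau_k\big(\nu(1-\nu)+(\nu-t)^2\big).$$
This is at least $\tau_k\sin^2\theta_k$. If $\nu\ge\frac12$, then $(\nu-t)^2\ge(\nu-\frac12)^2$, and it is at least $\tau_k$. Hence $V_k\ge\tau_k\varphi(\theta_k)^2$, and so
$$V_k^+\le V_k-g_k\varphi(\theta_k)^2.$$
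The competitor $\zeta=(q_{k+1}^\top\Phi_kq_k)Z_k^\top q_k$ in (20) gives $V_{k+1}\le V_k^++d(R_{k+1},R_kU_k)^2/\sigma_k$. Summing from $V_0=s\,d(R_0,\check R)^2$ and using $V_N^+\ge0$ proves (19). $\blacksquare$

The next result, proved in Appendix D, shows that the metric cannot be enlarged and that the assumption of exact directions cannot be dropped.

**Proposition 1.**

(i) Let $\psi:[0,\pi]\to[0,\infty)$ be nondecreasing. Suppose that (19), with $\psi$ in place of $\varphi$ and $\gamma=\gamma_{\rm lin}$, is attainable in every exact-direction instance with $0<\gamma_{\rm lin}<\infty$. Then $\psi\le\varphi$.

(ii) There is an instance with noisy directions and $\gamma_{\rm lin}=1$ in which no observer satisfies (19) with $\gamma=1$.

## VII. Examples

The first two examples have an infinite horizon, $w_k=1$, $\sigma_k=1$ and $s\ge1$. With exact directions, the gain then compares the root-mean-square attitude error with the root-mean-square drift per frame.

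*Circular route.* Let the vehicle turn by $\alpha\in(0,\pi)$ per sample, with exact directions. Whenever $f_k^+\ge0$, (17) gives $\sin^2\alpha\le f_{k+1}\le f_k^++\sin^2\alpha$. Thus $\gamma^{-2}=\sin^2\alpha$ is feasible, and any larger value eventually makes $f_k^+$ negative. The optimal gain in (19) is
$$1/\sin\alpha.$$
The simulation in [1] has $\alpha=\pi/250$. On that route, no observer can guarantee a gain below about $80$, and (18) attains the limit.

*Driving around a block.* Let the vehicle turn through a right angle after every $T$ samples, again with exact directions. The form (16) splits over the straight legs. A current leg of $m\le T$ samples, following a turn, contributes $\mu_1^2+\sum_{j<m}(\mu_{j+1}-\mu_j)^2$. The least eigenvalue of this form is $4\sin^2(\pi/(4m+2))$. Every other leg contributes at least the corresponding form. The optimal gain in (19) is therefore
$$\frac1{2\sin\frac\pi{4T+2}}\approx\frac{2T}\pi.$$

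*Position fixes.* Pose estimation is suggested in [1] as an extension. The direct analogue of Theorem 1 for position fixes is false. Let positions obey $x_{k+1}=x_k+R_ke_{k+1}$ for $k=0,1,2$, where $e_i$ is the standard basis. Measure $x_0,x_2,x_3$ with weight $r$, take $U_k=I$, $s=0$, $\sigma_0=1$ and $\sigma_1=0$, and estimate $R_2$ after the last fix.

The linearization is $\eta_{k+1}=\eta_k+v_k\times e_{k+1}$ with $v_2=v_1$. It gives $v_2\times e_3=\eta_3-\eta_2$ and $e_3^\top v_2=e_1^\top(\eta_0-\eta_2)$, so $\gamma_{\rm lin}^2\le4/r$.

However, the fixes produced by $R_k\equiv I$ are also produced when $R_0$ is the rotation by $\pi/2$ about $e_3$ and $R_1=R_2=R_0^\top$. The first motion has zero energy and forces $\hat R_2=I$. The second has energy $4$ and squared error $2$. Hence $(\gamma^\star)^2\ge\frac12$ for every $r$, and the ratio $\gamma^\star/\gamma_{\rm lin}$ is unbounded.

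## VIII. Conclusion

For attitude estimation from odometry and direction measurements with scalar weights, the best global energy gain lies between the linearized optimum and twice that value. A $4\times4$ recursion guarantees the upper bound. With exact directions and the metric $\varphi$, the nonlinear and linearized optima coincide and are computed from the turning angles of the route.

Our sharpness example uses time-varying error weights. We have not determined the best factor for constant weights, nor whether the factor $2\sqrt3$ for matrix weights can be lowered.

## Appendix A

*Lower bounds in Theorems 1–3.* Suppose an observer has a finite level $\gamma$, and give it the data $U_k=I$, $y_k=\check R^\top p_k$. The motion $R_k\equiv\check R$ has zero energy, so $\hat R_k=\check R$ whenever $w_k>0$.

Fix $N$ and $v$ with $Q_N(v)<\infty$. Consider the motion $R_k=\exp(\varepsilon(v_k)_\times)\check R$ with the same data. It satisfies every hard constraint exactly, including $y_k=R_k^\top p_k$ when $v_k$ is parallel to $p_k$. Its energy is $\varepsilon^2Q_N(v)+o(\varepsilon^2)$. Its loss, in either (2) or (19), is $\varepsilon^2\sum w_k|v_k|^2+o(\varepsilon^2)$. Letting $\varepsilon\to0$ gives (4), so $\gamma\ge\gamma_{\rm lin}$.

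For matrix weights, zero energy forces $\hat R_k=\check R$ if $W_k\succ0$, and $\hat R_k^\top b=\check R^\top b$ for a nonzero pointing weight. In both cases the perturbed loss at time $k$ is $\varepsilon^2|v_k|_{W_k}^2+o(\varepsilon^2)$, and the same argument applies.

*Proof of Theorem 1(iii).* Take the horizon $\{0,1\}$ and
$$s=0,\quad\sigma_0=1,\quad(w_0,w_1)=(0,1),\quad p_0=(\cos\alpha,\sin\alpha,0),\quad p_1=e_1, \tag{21}$$
with $0<\alpha<\pi/2$ and $r_0=r_1=r>0$. Splitting $v_1$ along and across $p_1$ gives
$$\sin\alpha\,|v_1|\le|p_0\times v_1|+2|p_1\times v_1|\le|v_1-v_0|+|p_0\times v_0|+2|p_1\times v_1|.$$
By the Cauchy–Schwarz inequality, $0<\gamma_{\rm lin}\le\sqrt{1+5/r}\,/\sin\alpha$.

Consider the data $U_0=I$, $y_1=e_1$, $y_0=(\cos\alpha',\sin\alpha',0)$. Let $R_1$ be the rotation by any angle $\vartheta$ about $e_1$. Let $R_0=DR_1$, where $D$ is a smallest rotation taking $R_1y_0$ to $p_0$. Both measurements are then exact, and
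$$J_1=d(I,D)^2=|R_1y_0-p_0|^2. \tag{22}$$

For $\alpha'=0$, this equals $4\sin^2(\alpha/2)$ for every $\vartheta$. The quaternions of these rotations $R_1$ fill the unit circle of a plane, so one of them is orthogonal to $\hat q_1$. For that motion the error is a half turn, and $d(\hat R_1,R_1)=2$. Therefore $\gamma^\star\ge1/\sin(\alpha/2)$, and
$$\frac{\gamma^\star}{\gamma_{\rm lin}}\ge\frac{2\cos(\alpha/2)}{\sqrt{1+5/r}}.$$
The right side tends to $2$ as $\alpha\to0$ and $r\to\infty$. $\blacksquare$

## Appendix B

*Proof of Corollary 1.* Suppose Assumption 1 holds, so that $\beta\le1$. On a window of $n=T+1$ consecutive samples, let $\bar v$ be the mean of $v$. The discrete Poincaré inequality gives
$$X:=\sum|v_i-\bar v|^2\le\frac{n^2}4\sum|v_{i+1}-v_i|^2,$$
where all indices lie in the window. Excitation gives $\beta n|\bar v|^2\le2\sum|p_i\times v_i|^2+2X$. Hence
$$\sum|v_i|^2=n|\bar v|^2+X\le\frac2\beta\sum|p_i\times v_i|^2+\frac{n^2}\beta\sum|v_{i+1}-v_i|^2.$$

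Partition $\{0,\dots,N\}$ into such windows, starting from the right. At most $T$ initial samples remain, and each satisfies
$$|v_i|^2\le\Big(\frac1s+T\sigma\Big)\Big(s|v_0|^2+\sum_{j<i}\frac{|v_{j+1}-v_j|^2}\sigma\Big).$$
Different blocks use disjoint terms of $Q_N$, so summing proves (14).

Within a block, the factors $\rho^{-k}$ differ by a ratio of at most $\rho^{-T}$. The reweighted instance therefore has $\gamma_{\rm lin}^2\le\rho^{-T}\Gamma^2$. Apply Theorem 1(i), keep only the last term of the loss, and multiply by $\rho^N$ to obtain (15).

Conversely, suppose an observer has a finite level $\gamma>0$. Then (4) holds by Theorem 1(ii). For a unit vector $a$ and $T\ge2$, take $v_i=\sin(\pi(i-k)/T)\,a$ for $k\le i\le k+T$, and $v_i=0$ for $i<k$. This gives
$$\frac T2\le\gamma^2\Big(\frac{\pi^2}{\sigma T}+r\sum_{i=k}^{k+T}|p_i\times a|^2\Big).$$
If $T^2\ge4\pi^2\gamma^2/\sigma$, the sum is at least $T/(4\gamma^2r)$ for all $k$ and $a$. This is Assumption 1. $\blacksquare$

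## Appendix C

*Proof of the upper bound in Theorem 2.* We pass the measurement matrices through the linearized filter, in the spirit of regressor filtering in adaptive observers [15]. Run (6) with $S_k^+=S_k-W_k/\gamma^2$. As in Section III, all $S_k^+\succeq0$.

Let $L_ix=e_ix$, $i=1,2,3$, denote left multiplication by the quaternion units. These matrices are skew-symmetric and orthogonal, and they commute with $\Phi_k$.

For a triple $A=(A_1,A_2,A_3)$ of $4\times4$ matrices, let $Ax$ be the $3\times4$ matrix with rows $(A_ix)^\top$. A $3\times3$ matrix $X$ acts on triples by $(XA)_i=\sum_jX_{ij}A_j$. For a $3\times4$ matrix $Y$, write $|Y|_S^2=\operatorname{tr}(Y^\top SY)$.

Call $A$ *admissible* if $A_i-A_i^\top=L_i$ for each $i$. Since $e_i^\top[x,x']=x^\top L_ix'$, an admissible triple satisfies $[x,x']=(Ax')x-(Ax)x'$. For unit $x,x'$ and $W\succeq0$, it follows that
$$|[x,x']|_W\le|Ax|_W+|Ax'|_W. \tag{23}$$

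The observer maintains admissible triples $A^-$ and $A$, before and after the measurement. We suppress their time index. The storage functions are
$$V_k^-=\tfrac43|A^-q_k|^2_{S_k^-},\qquad V_k^+=\tfrac43|Aq_k|^2_{S_k^+}.$$

*Initialization.* With $\check\Pi=I-\check q\check q^\top$, set $A_i^-=(I-\frac12\check\Pi)L_i\check\Pi$. Then
$$A_i^--(A_i^-)^\top=L_i-(I-\check\Pi)L_i(I-\check\Pi)=L_i,$$
because $\check q^\top L_i\check q=0$. Also $|A_i^-x|\le|\check\Pi x|$, so $V_0^-\le s\,d(R_0,\check R)^2$.

*Measurement.* Put $B_i=L_i\Pi_k$ and
$$A=A^-+r_kS_k^\dagger P_k(B-A^-),$$
where $\dagger$ denotes the pseudoinverse. For $a\perp p_k$, the matrix $L_a=\sum a_iL_i$ anticommutes with $x\mapsto p_kxy_k$. Therefore $L_a\Pi_k-(L_a\Pi_k)^\top=L_a$. The components of $P_k(B-A^-)$ are thus symmetric, and $A$ is admissible.

The range of $r_kP_k$ lies in that of $S_k$, so $S_kA=S_k^-A^-+r_kP_kB$. Expanding the nonnegative quantity $|Ax-A^-x|^2_{S_k^-}+r_k|Ax-Bx|^2_{P_k}$ then gives
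$$|Ax|^2_{S_k}\le|A^-x|^2_{S_k^-}+r_k|Bx|^2_{P_k}=|A^-x|^2_{S_k^-}+2r_k|\Pi_kx|^2.$$

*Estimate.* Let $\hat q_k$ minimize $|Ax|_{W_k}$ over unit $x$, which is a $4\times4$ eigenvector problem. By (23), $|\epsilon_k|_{W_k}\le4|Aq_k|_{W_k}$. Together with (8), this yields
$$V_k^+\le V_k^-+r_k|y_k-R_k^\top p_k|^2-\frac{|\epsilon_k|^2_{W_k}}{12\gamma^2}. \tag{24}$$

*Prediction.* Define $M\succeq0$ by $|x|_M^2=\frac13|Ax|^2_{S_k^+}$, and let $K=(I+\sigma_kM)^{-1}$. Set
$$\tilde A_i=KA_iK+\tfrac12(I+K)L_i(I-K),$$
and take $\Phi_k\tilde A_i\Phi_k^\top$ as the next $A_i^-$. This triple is admissible, since
$$\tilde A_i-\tilde A_i^\top=KL_iK+(L_i-KL_iK)=L_i.$$

With $z=Kx$, we have $\tilde Ax=(Az)K+Y$, where $\|Y\|_F^2\le3|x-z|^2$. Also $|(Az)K|_{S_k^+}\le|Az|_{S_k^+}$, because $K$ is a contraction. Applying (5) to each column gives
$$|\tilde Ax|^2_{S_{k+1}^-}\le3\Big(|z|_M^2+\frac{|x-z|^2}{\sigma_k}\Big)=3|x|^2_{F_{\sigma_k}(M)}.$$
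Since $V_k^+=4|q_k|_M^2$, inequality (13) follows exactly as before. Summing (13) and (24), and using $V_N^+\ge0$, proves the bound. $\blacksquare$

## Appendix D

*Proof of Proposition 1(i).* Use the instance (21) with exact directions. By (17), $\gamma_{\rm lin}=1/\sin\alpha$.

Fix $\theta\in(0,\pi/2]$, and take $\alpha'=\alpha\cos\theta$ and $\vartheta=\pm\theta$ in (22). The two motions produce the same data, and each has energy $\alpha^2\sin^2\theta+o(\alpha^2)$. Their final attitudes are an angle $2\theta$ apart, so one of the error angles is at least $\theta$. Letting $\alpha\to0$ gives $\psi(\theta)\le\sin\theta$.

The half-turn error obtained in Appendix A for $\alpha'=0$ similarly gives $\psi(\pi)\le1$. Monotonicity covers the remaining angles.

*Proof of Proposition 1(ii).* Take the horizon $\{0,1,2\}$ and
$$(p_0,p_1,p_2)=(e_2,e_3,e_1),\quad s=\sigma_k=0,\quad r_k=1,\quad(w_0,w_1,w_2)=(0,1,1).$$
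For a constant sequence $v_k=a$, we have $Q_1=|a|^2+(e_1^\top a)^2$ and $Q_2=2|a|^2$. Hence $\gamma_{\rm lin}=1$.

For signs $i,j\in\{\pm1\}$ and small $\varepsilon>0$, consider the four constant attitudes $q_{ij}=h_{ij}c_i$, where
$$c_i=\sqrt{1-\varepsilon^2}+i\varepsilon e_2,\qquad h_{ij}=\sqrt{1-2\varepsilon^2}+j\varepsilon(e_1+ie_3).$$
In coordinates, with $b=\sqrt{1-\varepsilon^2}$ and $b'=\sqrt{1-2\varepsilon^2}$,
$$q_{ij}=\big(bb',\ j\varepsilon(b-\varepsilon),\ i\varepsilon b',\ ij\varepsilon(b+\varepsilon)\big).$$
Use the data $U_k=I$, $y_0=e_2$, $y_1=e_3$ and $y_2=R(c_i)^\top e_1$. Each of the four motions has
$$\tfrac14J_2=|e_2\times\operatorname{Im}q_{ij}|^2+|e_3\times\operatorname{Im}q_{ij}|^2+|e_1\times\operatorname{Im}h_{ij}|^2=5\varepsilon^2-2\varepsilon^3+O(\varepsilon^4).$$

Put $\nu_k=1-(\hat q_k^\top q_{ij})^2$. The estimate $\hat q_1$ depends on neither sign. The average of $q_{ij}q_{ij}^\top$ is diagonal with largest entry $(bb')^2$, so the average of $\nu_1$ is at least $3\varepsilon^2-2\varepsilon^4$.

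The estimate $\hat q_2$ depends only on $i$. For fixed $i$, the average of $q_{ij}q_{ij}^\top$ over $j$ has largest eigenvalue $1-2\varepsilon^2$. So the average of $\nu_2$ is at least $2\varepsilon^2$.

If (19) held with $\gamma=1$, then $\nu_1,\nu_2=O(\varepsilon^2)$ for each motion, and $\frac14\varphi(\theta_k)^2=\nu_k-\nu_k^2$ for $k=1,2$. Averaging (19) over the four motions would give
$$5\varepsilon^2\le5\varepsilon^2-2\varepsilon^3+O(\varepsilon^4),$$
which is false for small $\varepsilon$. $\blacksquare$

## References

[1] A. Khosravian, T.-J. Chin, I. Reid and R. Mahony, "A discrete-time attitude observer on SO(3) for vision and GPS fusion," arXiv:1704.00888, 2017.

[2] J. Trumpf, R. Mahony, T. Hamel and C. Lageman, "Analysis of non-linear attitude observers for time-varying reference measurements," *IEEE Trans. Autom. Control*, vol. 57, no. 11, 2012.

[3] P. Batista, C. Silvestre and P. Oliveira, "A GES attitude observer with single vector observations," *Automatica*, vol. 48, no. 2, 2012.

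[4] B. Hassibi, A. H. Sayed and T. Kailath, *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

[5] M. R. James, J. S. Baras and R. J. Elliott, "Risk-sensitive control and dynamic games for partially observed discrete-time nonlinear systems," *IEEE Trans. Autom. Control*, vol. 39, no. 4, 1994.

[6] F. L. Markley, N. Berman and U. Shaked, "H∞-type filter for spacecraft attitude estimation," 1993, NASA Technical Reports Server 19950054166.

[7] M.-A. Lavoie, J. Arsenault and J. R. Forbes, "An invariant extended H∞ filter," in *Proc. IEEE Conf. Decision and Control*, 2019.

[8] L. Cooper, D. Choukroun and N. Berman, "Spacecraft attitude estimation via stochastic H∞ filtering," conference paper, 2011.

[9] S. Berkane and A. Tayebi, "On the design of attitude observers on the special orthogonal group SO(3)," arXiv:1606.06208, 2016.

[10] F. Aslam and M. F. Haydar, "Nonlinear H∞ filtering on the special orthogonal group SO(3) using vector directions," arXiv:2201.08998, 2022.

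[11] D. Choukroun, I. Y. Bar-Itzhack and Y. Oshman, "Novel quaternion Kalman filter," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 42, no. 1, 2006.

[12] M. D. Shuster and S. D. Oh, "Three-axis attitude determination from vector observations," *J. Guidance and Control*, vol. 4, no. 1, 1981.

[13] D. Choukroun, I. Y. Bar-Itzhack and Y. Oshman, "Optimal-REQUEST algorithm for attitude determination," *J. Guidance, Control, and Dynamics*, vol. 27, no. 3, 2004.

[14] P. van Goor and R. Mahony, "Global minimum energy state estimation for embedded nonlinear systems with symmetry," arXiv:2409.08623, 2024.

[15] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, no. 1, 1977.
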